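# Optimal Subspace Estimation and Calibrated Statistical Thresholding on Sparse Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for structural change in a dynamic network are often built from latent factors learned on the same data. The ANIE method of Romero, De Bie, Heard and Modell estimates a subspace of node behavior and then tests wavelet coefficients of the affinity between its factors. Its subspace guarantee requires a fixed basis and degrees above $\log^3N$, and its normal approximation treats the estimated subspace as non-random. We strengthen both guarantees for a modified procedure. (1) For degree scale $d$, coherence $\mu$ and rank at least two, the minimax subspace error is of order $\min\{1,\mu^{1/4}/\sqrt d\}$. It is attained, without logarithmic factors, by an estimator that needs only the rank and selects its own time resolution. (2) After a calibration step, the studentized affinity coefficients are asymptotically normal around the true coefficients, with no bias term. For bounded coherence and comparable intensities, this holds at any diverging degree and down to the finest possible time scale, and at fine scales a large constant degree suffices. We also obtain a false discovery guarantee for the thresholding step. Two examples show that the original statements need correction.

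## 1 Introduction

A dynamic network records which nodes interact and when. In applications such as cybersecurity and transport, one wants to know at which times, and on which time scales, the pattern of interaction changes. A single pair of nodes produces too few events to answer this, so information has to be pooled across the network.

Romero et al. [1] do so with Adaptive Network Intensity Estimation (ANIE), supported by two theorems. Their Theorem 4.1 bounds the error of a spectral subspace estimate by $O_{\mathbb P}((N\rho_N)^{-1/2})$, where $N$ is the number of nodes and $\rho_N$ a sparsity factor. It assumes that $N\rho_N\gg\log^3N$ and that the intensity has a fixed finite expansion in a known basis. Their Theorem 4.2 gives a normal limit for wavelet coefficients projected onto that estimate.

Sparsity complicates both stages. In the first, unusually active nodes dominate the spectrum. In the second, the subspace error is much larger than the relative standard error of a coefficient, so even its second-order effects matter. Reusing the data can create changes that are not there, while holding data out shrinks the coefficients that are.

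**Contributions.** Section 3 sets up a model with no finite expansion and arbitrary coherence. Section 4 presents a calibrated version of ANIE, with an adaptive minimax theorem for the subspace (Theorem 4.1), a bias-free central limit theorem (Theorem 4.2) and a false discovery bound (Corollary 4.3). Section 5 gives the two examples. All proofs are in the appendix.

## 2 Related Work

**Subspace Estimation in Dynamic and Multilayer Networks.** Spectral methods for Poisson networks are analyzed in [1, 2, 3]. For discrete layers, bias-adjusted methods [4, 5] tolerate more layers than our resolution condition does, with logarithmic factors in their conditions. Agterberg [6] studies optimal estimation under subgaussian noise. For Poisson matrices, McRae and Davenport [7] give bounds governed by the largest row and column sums, with logarithmic terms. Such bounds already yield our upper rate when degrees are large and the resolution is fixed and known. We add the sparse range, adaptation, and a matching lower bound in the coherence. Deleting high-degree nodes is a classical device [8, 9], and our analysis of it rests on the non-backtracking estimates of [10].

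**Inference for Affinity Matrices.** The closest limit theorems are those of Arroyo et al. [11] and Zheng and Tang [12] for discrete layers. They carry a bias term and need degrees growing at least logarithmically. Liu, Xu and Zhang [13] and Xie and Huang [14] estimate and subtract a second-order bias in multilayer latent space models, the latter for dense networks. Our calibration uses an exact identity, so no higher-order terms remain to be controlled as the degree decreases.

**Data Splitting.** Splitting Poisson edges gives valid inference for parameters defined through the fitted factors or communities [15, 16]. These differ from the true affinity coefficients. Random splitting is also used for spike estimation in [17]. The idea of measuring the shrinkage of an eigenvector by an inner product of two independent estimates comes from work on principal components [18, 19], and our calibration is a matrix version of it. The use of moderate deviations to justify the Benjamini–Hochberg procedure [20] follows [21].

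## 3 Multiresolution Change Detection in Sparse Networks

### 3.1 A Low-Rank Poisson Process Model

We use the Common Subspace Independent Processes (COSIP) model of [1]. For $u,v\in[N]$, the $\mathbb Y_{uv}$ are independent Poisson processes on $[0,1]$ with intensities
$$\Lambda(t)=US(t)U^\top,\qquad S(t)=d\,R(t),\qquad d=N\rho_N\le N .$$
Here $U\in\mathbb R^{N\times D}$ has orthonormal columns. This is the scaling used in the proof of Theorem 4.1 of [1], whose statement omits the factor $N$.

Write $\mathbb Y(\phi)=\int\phi\,d\mathbb Y$, $\Lambda(\phi)=\int\phi\Lambda\,dt$ and $\mathbb S(\phi)=\int\phi S\,dt$. The spectral norm is $\|\cdot\|$, the $D$-th singular value is $\sigma_D$, and $U_u$ is row $u$ of $U$.

**Definition 3.1 (Parameter class).** Fix $D$ and constants $0<\kappa\le1\le K$. Let $D\le\mu\le N$ and let $B$ be a power of two. A COSIP model belongs to $\mathcal P(d,\mu,B)$ if

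1. $\max_u\|U_u\|^2\le\mu/N$;
2. $R$ is measurable and $\sup_t\|R(t)\|\le K$;
3. the averages $\bar R_1,\dots,\bar R_B$ of $R$ over $B$ equal bins satisfy $B^{-1}\sum_b(\bar R_b\bar R_b^\top+\bar R_b^\top\bar R_b)\succeq\kappa I$.

Everything except $D,K,\kappa$ may depend on $N$. Unless stated otherwise, the constants $c,C$ depend only on these three.

Condition 3 says that every factor is visible at some resolution $B$. It places no restriction on finer scales. In [1], $R$ is a fixed combination of bounded basis functions and $\int R^\top R$ is nonsingular. Dyadic averages converge in $L^2$, so conditions 2 and 3 then hold with a fixed $B$.

### 3.2 Change Detection as an Inference Problem

Our targets are the span of $U$ and the **affinity coefficients** $\mathbb S(\phi)$. For a Haar wavelet $\psi_{jk}$, the matrix $\mathbb S(\psi_{jk})$ compares the affinity on the two halves of a dyadic interval.

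Since $U$ is identified only up to rotation, we estimate
$$\mathbb S^Q(\phi)=Q^\top\mathbb S(\phi)Q$$
for a single orthogonal $Q$ shared by all $\phi$. Neither the hypothesis $\mathbb S(\phi)=0$ nor the singular values of $\mathbb S(\phi)$ depend on $Q$.

## 4 Calibrated Adaptive Network Intensity Estimation

### 4.1 Event Splitting and Basis Decomposition

**Splitting.** Give each event an independent random label. The events carrying a label of probability $\pi$ form a Poisson network of intensity $\pi\Lambda$, independent of the other labels. We call this network, divided by $\pi$, a **$\pi$-copy**. Its mean is $\Lambda$.

For $0<\varepsilon\le1/4$, form three $\varepsilon$-copies $\mathbb Y^1,\mathbb Y^2,\mathbb Y^3$ and two $(1-3\varepsilon)/2$-copies $\mathbb Y^4,\mathbb Y^5$. Put
$$\eta^2=\frac{\sqrt\mu}{\varepsilon d}.$$

**Unfolding.** At level $j$, let $\phi^1,\dots,\phi^{2^j}$ be the $L^2$-normalized indicators of the dyadic bins. They span the same space as the first $2^j$ Haar functions. Define
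$$X_j(\mathbb Y)=\big[\mathbb Y(\phi^1)\,|\cdots|\,\mathbb Y(\phi^{2^j})\,|\,\mathbb Y(\phi^1)^\top|\cdots|\,\mathbb Y(\phi^{2^j})^\top\big].$$

### 4.2 First stage: Adaptive Low-Rank Decomposition

**Candidates.** Take each level $j$ with $2^j\le N$ and each power of two $\tau\le N^2$. Remove from $\mathbb Y^1$ every event involving a node that sends or receives more than $\tau$ events of $\mathbb Y^1$. Let $L_{j\tau}$ and $\Omega_{j\tau}$ hold the top $D$ left and right singular vectors of the level-$j$ unfolding of what remains.

**Selection.** Choose $(\hat\jmath,\hat\tau)$ to maximize $\sigma_D\big(L_{j\tau}^\top X_j(\mathbb Y^2)\Omega_{j\tau}\big)$, and set
$$T_i=X_{\hat\jmath}(\mathbb Y^i)\,\Omega_{\hat\jmath\hat\tau}\in\mathbb R^{N\times D},\qquad i=3,4,5 .$$

**Refitting.** Let $\hat U$ be an orthonormal basis of a $D$-dimensional space containing the columns of $T_3$.

**Theorem 4.1 (Adaptive minimax subspace estimation).** There are constants $c_0\in(0,1]$ and $c,C>0$ with the following properties.

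(a) If $B\eta^2\le c_0$, then throughout $\mathcal P(d,\mu,B)$,
$$\mathbb E\min_{Q^\top Q=I}\|\hat UQ-U\|_F^2\le C\eta^2=\frac{C\sqrt\mu}{\varepsilon d}.$$

(b) If $D\ge2$ and $\mu\ge8D$, then every estimator $\check U$ with orthonormal columns satisfies
$$\sup_{\mathcal P(d,\mu,B)}\mathbb P\Big(\min_{Q^\top Q=I}\|\check UQ-U\|\ge c\min\Big\{1,\frac{\mu^{1/4}}{\sqrt d}\Big\}\Big)\ge\frac18 .$$
This remains true when $R$ is a known permutation matrix, constant in time.

Take $\varepsilon=1/4$. For bounded $B$, the two parts identify the minimax rate at every $d\le N$, in both spectral and Frobenius norm. For bounded $\mu$, part (a) gives the rate $(N\rho_N)^{-1/2}$ of [1] as soon as $N\rho_N\ge CB$. The resolution may therefore be unknown and grow in proportion to the degree, at no cost in the rate.

### 4.3 Second stage: Calibration and statistical thresholding

Let $V$ be obtained from $\hat U$ by shortening every row longer than $\sqrt{M/N}$ to that length, where $M$ is a clipping level. Put $H=V^\top U$. Projecting held-out events onto $V$ estimates $H\mathbb S(\phi)H^\top$, which is distorted because $H$ is not orthogonal. To undo this, define
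$$W=UH^{-1},\qquad G=W^\top W=(HH^\top)^{-1},\qquad F=VG^{1/2}.$$
Then $Q=U^\top F=H^\top(HH^\top)^{-1/2}$ is exactly orthogonal, and
$$F^\top\Lambda(\phi)F=\mathbb S^Q(\phi)\quad\text{for every }\phi. \tag{1}$$

Only the $D\times D$ matrix $G$ is unknown, and it can be estimated far more accurately than $U$. We use
$$\hat W_i=T_i(V^\top T_i)^{-1},\qquad \hat G=\tfrac12\big(\hat W_4^\top\hat W_5+\hat W_5^\top\hat W_4\big),\qquad \hat F=V\hat G^{1/2}. \tag{2}$$

**Definition 4.1 (Calibrated affinity coefficients).** With $\mathbb Y'=(\mathbb Y^4+\mathbb Y^5)/2$, let
$$\hat{\mathbb S}(\phi)=\hat F^\top\mathbb Y'(\phi)\hat F,\qquad \hat\sigma_{pq}^2(\phi)=\frac1{1-3\varepsilon}\sum_{u,v}\hat F_{up}^2\hat F_{vq}^2\,\mathbb Y'_{uv}(\phi^2).$$

Let $\alpha_N$ and $\beta_N$ be the infimum and supremum of $\Lambda_{uv}(t)$ over $u,v,t$.

**Theorem 4.2 (Asymptotic normality around the true coefficients).** Consider models in $\mathcal P(d,\mu,B)$ with $N\to\infty$, $B\eta^2\le c_0$, $\alpha_N>0$ and $M/\mu\to\infty$. Let $\phi=\phi_N$ be deterministic, with $\|\phi\|_2=1$ and
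$$\gamma:=\frac{M\|\phi\|_\infty}{N\sqrt{\alpha_N}}\to0,\qquad\qquad \eta\sqrt{\frac{\beta_N}{\alpha_N}}\;\frac{\|\mathbb S(\phi)\|}{d}\to0. \tag{3}$$
Then the matrix $Q$ in (1) satisfies $\|\hat U-UQ\|_F=O_{\mathbb P}(\eta)$, and for all $p,q$,
$$\frac{\hat{\mathbb S}_{pq}(\phi)-\mathbb S^Q_{pq}(\phi)}{\hat\sigma_{pq}(\phi)}\xrightarrow{d}\mathcal N(0,1). \tag{4}$$
Moreover,
$$\hat{\mathbb S}(\phi)=Q^\top U^\top\mathbb Y(\phi)UQ+O_{\mathbb P}\big((\eta+\sqrt\varepsilon)\sqrt{\beta_N}\big). \tag{5}$$

To read the conditions, suppose that $\mu$ and $B$ are bounded, $\alpha_N\asymp\rho_N$ and $\phi=\psi_{jk}$. Then $\|\mathbb S(\phi)\|/d\le K2^{-j/2}$. For $M$ growing slowly enough, the first condition in (3) reads $2^j=o(N^2\rho_N)$.

* **Diverging degree.** If $d\to\infty$ at any speed, take $\varepsilon=d^{-1/2}$. Then (4) holds at all these scales. By (5), the estimate is first-order equivalent to that of an oracle who projects all the events onto the true $U$.
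* **Bounded degree.** If $d$ is a large enough constant, take $\varepsilon=1/4$. Then (4) holds at these scales whenever $j\to\infty$, and also whenever $\mathbb S(\phi)=0$.
* **Sharpness in scale.** If $2^j\ge cN^2\rho_N$, the support of $\psi_{jk}$ contains no event with probability bounded away from zero. Then $\hat\sigma_{pq}=0$, so (4) cannot hold.

**Multiple testing.** Consider the $m=D^2(2^J-1)$ hypotheses $\mathbb S^Q_{pq}(\psi_{jk})=0$ with $j<J$. Apply the Benjamini–Hochberg procedure at level $\alpha$ to the two-sided normal p-values of the scores $Z=\hat{\mathbb S}_{pq}/\hat\sigma_{pq}$. Let $n_{\rm rej}$ count the rejections and $n_{\rm false}$ the false ones.

**Corollary 4.3 (False discoveries).** In Theorem 4.2, replace (3) by
$$J\to\infty,\qquad \frac{M^22^JJ^3}{N^2\alpha_N}\to0,\qquad \eta\sqrt{\beta_N/\alpha_N}=O(1).$$
Then $n_{\rm false}\le(1+\delta)\alpha\,n_{\rm rej}+O_{\mathbb P}(1)$ for every $\delta>0$. In particular, if $n_{\rm rej}\to\infty$ in probability, the false discovery rate is at most $\alpha+o(1)$.

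### 4.4 Parameter Selection and Computational Efficiency

With $\varepsilon=1/4$, the first stage needs only $D$. The second also needs $M$. Under bounded coherence, $M=\log N$ is admissible and costs a factor $\log^2N$ in the finest resolution. The main computation is $O(\log^2N)$ truncated singular value decompositions, each of a matrix with at most two nonzero entries per event.

## 5 Two Synthetic Examples

### 5.1 A Network with Hubs

The models behind Theorem 4.1(b) connect about $N/\mu$ hubs to many ordinary nodes, each of degree about $d/\sqrt\mu$. The incoherence condition of [1] permits $\mu=N\log N/d$. At this value our lower bound is of order
$$\min\{1,(N\log N)^{1/4}d^{-3/4}\}\gg d^{-1/2}.$$
For $\log^3N\ll d\le N^{1/3}$, no estimator is even consistent over the class.

The rate in Theorem 4.1 of [1] therefore needs a stronger incoherence condition than the one stated. Its proof takes the row variances to be $O(N\rho_N)$, which bounded $\mu$ does guarantee.

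### 5.2 A Spurious Change in an Erdős–Rényi Network

Theorem 4.2 of [1] standardizes a coefficient by the mean and variance it would have for a non-random subspace. For the subspace that ANIE computes, this can fail.

**Proposition 5.1.** Let $D=1$ and $\Lambda_{uv}(t)=\rho_Nr(t)$, where $\rho_N=N^{-1/4}$ and $r$ equals $1,3,2,2$ on the four quarters of $[0,1]$. Let $\psi=\psi_{00}$, so that $\Lambda(\psi)=0$. Let $\hat u$ be the subspace estimate of [1] from the first four Haar functions. Then, in probability,
$$\max_v|N\hat u_v^2-1|\to0\qquad\text{and}\qquad\hat u^\top\mathbb Y(\psi)\hat u\to\tfrac19 .$$

The hypotheses of Theorem 4.2 of [1] hold with probability tending to one. Its nominal mean is $0$ and its nominal variance is $2\rho_N$, so the standardized null coefficient diverges. Our Theorem 4.2 applies to the same network.

## 6 Discussion and Conclusion

We have determined the optimal subspace error in the COSIP model as a function of degree and coherence. We have also shown that one small matrix, estimated from split events, removes the bias that this error causes in the affinity coefficients.

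Several limitations remain. The procedure is randomized and uses the Poisson assumption to obtain independent copies. The rank is fixed and known. We do not claim that the condition $B\eta^2\le c_0$ is necessary when $B$ grows. Finally, at bounded degree, the error in $\hat G$ can contribute to the variance of non-null coefficients at the coarsest scales, and (4) does not cover that case.

## References

[1] R. Romero, T. De Bie, N. Heard, A. Modell. Multiresolution analysis and statistical thresholding on dynamic networks. arXiv:2506.01208.

[2] A. Modell, I. Gallagher, E. Ceccherini, N. Whiteley, P. Rubin-Delanchy. Intensity profile projection. NeurIPS, 2023.

[3] J. Corneck, E. Cohen, F. Sanna Passino. Spectral embedding of inhomogeneous Poisson processes on multiplex networks. arXiv:2601.16784.

[4] J. Lei, K. Lin. Bias-adjusted spectral clustering in multi-layer stochastic block models. JASA, 2023.

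[5] F. Xie. Bias-corrected joint spectral embedding for multilayer networks with invariant subspace. arXiv:2406.07849.

[6] J. Agterberg. Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

[7] A. McRae, M. Davenport. Low-rank matrix completion and denoising under Poisson noise. arXiv:1907.05325.

[8] U. Feige, E. Ofek. Spectral techniques applied to sparse random graphs. Random Struct. Algorithms, 2005.

[9] C. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. Random Struct. Algorithms, 2017.

[10] F. Benaych-Georges, C. Bordenave, A. Knowles. Spectral radii of sparse random matrices. Ann. Inst. H. Poincaré Probab. Stat., 2020. arXiv:1704.02945.

[11] J. Arroyo, A. Athreya, J. Cape, G. Chen, C. Priebe, J. Vogelstein. Inference for multiple heterogeneous networks with a common invariant subspace. JMLR, 2021.

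[12] R. Zheng, M. Tang. Limit results for distributed estimation of invariant subspaces in multiple networks inference and PCA. arXiv:2206.04306.

[13] Z. Liu, G. Xu, H. Zhang. Unfolding and fusion: debiased inference for generalized multilayer latent space models. arXiv:2602.19129.

[14] F. Xie, H.-H. Huang. Subspace inference for multilayer latent space networks. arXiv:2611.26985.

[15] F. Chen, S. Roch, K. Rohe, S. Yu. Estimating graph dimension with cross-validated eigenvalues. arXiv:2108.03336.

[16] E. Ancell, D. Witten, D. Kessler. Post-selection inference with a single realization of a network. arXiv:2508.11843.

[17] Z. Bao, K. M. Cheong, Y. Li, J. Qiu. Spike estimation from heteroscedastic noise via random splitting. arXiv:2609.11169.

[18] V. Koltchinskii, K. Lounici. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. Ann. Inst. H. Poincaré Probab. Stat., 2016.

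[19] V. Koltchinskii, M. Löffler, R. Nickl. Efficient estimation of linear functionals of principal components. Ann. Statist., 2020.

[20] Y. Benjamini, Y. Hochberg. Controlling the false discovery rate. JRSS B, 1995.

[21] W. Liu, Q.-M. Shao. Phase transition and regularized bootstrap in large-scale t-tests with false discovery rate control. Ann. Statist., 2014.

[22] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[23] P. Reynaud-Bouret. Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. Probab. Theory Relat. Fields, 2003.

# Appendix

## A Full algorithm

**Input:** network $\mathbb Y$, rank $D$, fraction $\varepsilon$, clipping level $M$, depth $J$, level $\alpha$.

1. **Splitting.** Form $\mathbb Y^1,\dots,\mathbb Y^5$ as in Section 4.1.
2. **Low-rank estimation.** Compute the candidates on $\mathbb Y^1$, select one on $\mathbb Y^2$, and refit on $\mathbb Y^3$.
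3. **Calibration.** Clip $\hat U$ and compute $\hat F$ by (2). If an inverse does not exist or $\hat G$ is not positive definite, set $\hat F=V$.
4. **Thresholding.** Keep the coefficients $\hat{\mathbb S}_{pq}(\psi_{jk})$ selected by the Benjamini–Hochberg procedure.

**Output:** $\hat U$, the retained coefficients and their standard errors.

## B Proof of Theorem 4.1

Conditions 1 and 2, together with $\|U^\top\mathbf 1\|\le\sqrt N$ and $\mu\le N$, give
$$\beta_N\le\frac{Kd\mu}N,\qquad \frac{\beta_N}{\varepsilon}\le\frac{Kd^2\eta^2}{\sqrt N},\qquad \sum_v\Lambda_{uv}(t),\ \sum_v\Lambda_{vu}(t)\le Kd\sqrt\mu. \tag{6}$$
Write $\bar X_j=X_j(\Lambda)$. Its columns lie in the span of $U$, and $\|\bar X_j\|\le\sqrt2Kd$. When $2^j=B$, condition 3 gives $\sigma_D(\bar X_j)\ge d\sqrt\kappa$.

**Lemma 1.** Let $\mathbb Y^*$ be a $\pi$-copy, let $\Omega$ be deterministic with $D$ orthonormal columns, and put $\Xi=(X_j(\mathbb Y^*)-\bar X_j)\Omega$. For every deterministic matrix $A$ with $N$ rows,
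$$\mathbb E\|A^\top\Xi\|_F^2\le\frac{2D\beta_N}\pi\|A\|_F^2,\qquad \mathbb E\|\Xi\|_F^2\le\frac{2DKd\sqrt\mu}\pi .$$

*Proof.* A column of $\Omega$ lists the coefficients of step functions $g_v,h_v$ with $\sum_v\int(g_v^2+h_v^2)=1$. The corresponding column $\xi$ of $\Xi$ has entries
$$\xi_u=\sum_v(\mathbb Y^*-\Lambda)_{uv}(g_v)+\sum_v(\mathbb Y^*-\Lambda)_{vu}(h_v).$$
Applying the Poisson variance formula to each sum gives, for $a\in\mathbb R^N$,
$$\mathbb E(a^\top\xi)^2\le\frac2\pi\sum_{u,v}a_u^2\int\big(g_v^2\Lambda_{uv}+h_v^2\Lambda_{vu}\big).$$
The first claim follows from $\Lambda_{uv}\le\beta_N$. For the second, sum over the coordinate vectors $a$ and use (6). ∎

The next lemma is proved in Section B.3.

**Lemma 2.** Let $A$ be an $n_1\times n_2$ matrix of independent Poisson variables with mean $P$, and let $n=n_1+n_2$. Suppose that all row and column sums of $P$ are at most $\nu$, where $\nu\ge1$, and that $\max P_{ij}\le2\nu/\sqrt n$. Call a row or column *light* if its sum in $A$ is at most $6\nu$. With probability at least $1-Cn^{-2}$, every submatrix of $A-P$ formed from light rows and light columns has norm at most $C\sqrt\nu$. Here $C$ is universal.

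### B.1 The upper bound

Since $\eta^2\ge1/N$ and the loss is bounded, we may assume that $N$ is large. Put $\nu=K\varepsilon d\sqrt\mu=K\mu/\eta^2\ge1$. The list of candidates then contains one with $2^j=B$ and $3\nu\le\tau<6\nu$. Let $\Pi$ be the diagonal projection onto the nodes it keeps, and let $\tilde X=X_j(\Pi\mathbb Y^1\Pi)$.

**Bounding the noise.** Each half of $X_j(\mathbb Y^1)$ is $\sqrt B/\varepsilon$ times an $N\times NB$ matrix of independent Poisson counts. By (6), their means have row and column sums at most $\nu$. With $n=N(B+1)$, each mean is at most $\nu\sqrt\mu/(NB)\le2\nu/\sqrt n$. The rows and columns belonging to kept nodes are light. Lemma 2 therefore gives, with probability at least $1-CN^{-2}$,
$$\|\tilde X-X_j(\Pi\Lambda\Pi)\|\le C\sqrt{B\nu}/\varepsilon\le Cd\sqrt B\,\eta .$$

**Bounding the deleted signal.** A Poisson variable of mean at most $\nu$ exceeds $3\nu$ with probability at most $e^{-\nu}$. The sum
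$$\sum_u\|U_u\|^2\,\mathbf 1\{u\text{ sends more than }\tau\text{ events}\}$$
has independent terms. Its mean is at most $De^{-\nu}\le D\eta^2$. Since $e^{-\nu}\le6/\nu^3$, its variance is at most $D\mu e^{-\nu}/N\le6D\eta^6/N$. By Chebyshev's inequality, it exceeds $(D+1)\eta^2$ with probability at most $6D\eta^2/N$.

The same holds for received events. Outside these two exceptional events, $\|(I-\Pi)U\|\le C\eta$. Each of the $2B$ blocks of $\bar X_j-X_j(\Pi\Lambda\Pi)$ has norm at most $2Kd\|(I-\Pi)U\|/\sqrt B$, so the whole matrix has norm at most $Cd\eta$.

For $c_0$ small, we conclude that $\|\tilde X-\bar X_j\|\le d\sqrt\kappa/4$ with probability at least $1-C\eta^2/N$. Two applications of Weyl's inequality then give
$$\sigma_D(L_{j\tau}^\top\bar X_j\Omega_{j\tau})\ge\sigma_D(\tilde X)-d\sqrt\kappa/4\ge d\sqrt\kappa/2 .$$

**Selection.** Condition on $\mathbb Y^1$. By Lemma 1 and (6), the matrix $L^\top X_j(\mathbb Y^2)\Omega$ of any one candidate is within $d\sqrt\kappa/8$ of its mean, except with probability $C\eta^2/\sqrt N$. Take a union bound over the $O(\log^2N)$ candidates. On the resulting event, the selected candidate has $\sigma_D(L^\top\bar X_{\hat\jmath}\Omega)\ge d\sqrt\kappa/4$.

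Write $\bar X_{\hat\jmath}\Omega_{\hat\jmath\hat\tau}=UA_0$ with $A_0\in\mathbb R^{D\times D}$. Since $\|L^\top U\|\le1$, we have shown that
$$\mathbb P\big(\sigma_D(A_0)\ge d\sqrt\kappa/4\big)\ge1-C\eta^2N^{-1/4}. \tag{7}$$

**Refitting.** Write $T_i=UA_0+\Xi_i$ and $\hat P=\hat U\hat U^\top$. As $(I-\hat P)T_3=0$, on the event in (7) we have
$$(I-\hat P)U=-(I-\hat P)\Xi_3A_0^{-1}.$$
Given $\mathbb Y^1,\mathbb Y^2$, Lemma 1 bounds the expected squared Frobenius norm of this matrix by $C\eta^2$.

In terms of the principal angles $\theta_r$ between the two subspaces,
$$\min_Q\|\hat UQ-U\|_F^2=2\sum_r(1-\cos\theta_r)\le2\sum_r\sin^2\theta_r=2\|(I-\hat P)U\|_F^2 .$$
Off the event in (7), the loss is at most $2D$. This proves (a).

### B.2 The lower bound

Let $k=\lceil N/\mu\rceil\le2N/\mu$ and $h=\lfloor N/8\rfloor\ge N/16$. Choose $D-1$ groups of $k$ nodes and $h$ pairs of nodes, all disjoint. They use at most $N/2$ nodes. Let $a_1,\dots,a_{D-1}$ be the normalized indicators of the groups.

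For $s\in\{\pm1\}^h$ and $0<\theta\le1/2$, let $b_s$ have the two entries $\sqrt{(1\pm\theta s_i)/(2h)}$ on pair $i$, and zeros outside the pairs. Define
$$U_s=[a_1,\dots,a_{D-1},b_s],\qquad\Lambda_s(t)=d\Big(a_1b_s^\top+b_sa_1^\top+\sum_{r\ge2}a_ra_r^\top\Big).$$
The squared row norms are at most $\max(1/k,1/h)\le\mu/N$, and $R$ is a fixed permutation matrix. Hence these models lie in $\mathcal P(d,\mu,B)$.

Flipping one sign changes $4k$ intensities between the values $d\sqrt{(1\pm\theta)/(2hk)}$. The Kullback–Leibler divergence between Poisson processes of constant rates $x,y$ is at most $(x-y)^2/y$. Neighboring models therefore have divergence at most
$$Cd\theta^2\sqrt{k/h}\le Cd\theta^2/\sqrt\mu .$$
Take $\theta^2=c\min\{1,\sqrt\mu/d\}$ with $c$ small. By Pinsker's inequality, neighbors are within $1/2$ in total variation.

For uniform $s$, any estimate $\hat s$ then gets each sign wrong with probability at least $1/4$, which is Assouad's argument. Its Hamming error has mean at least $h/4$ and is at most $h$. So the error is at least $h/8$ with probability at least $1/8$.

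Let $P_s=U_sU_s^\top$. If $s$ and $s'$ differ in $\ell$ places, then
$$\|P_s-P_{s'}\|^2=1-\langle b_s,b_{s'}\rangle^2\ge1-\langle b_s,b_{s'}\rangle=\frac\ell h\big(1-\sqrt{1-\theta^2}\big)\ge\frac{\ell\theta^2}{2h}.$$
Let $\hat s$ minimize $\|\check U\check U^\top-P_{\hat s}\|$. With probability at least $1/8$,
$$\min_Q\|\check UQ-U_s\|\ge\|\check U\check U^\top-P_s\|\ge\tfrac12\|P_{\hat s}-P_s\|\ge\theta/8 .$$
This proves (b). ∎

### B.3 Proof of Lemma 2

We may assume that $n$ is large. We use two results of [10] about a symmetric $n\times n$ matrix $\Theta$ and its non-backtracking matrix $\mathcal B_{(ij),(kl)}=\Theta_{kl}\mathbf 1\{j=k,\ i\ne l\}$.

* **Theorem 2.5 of [10]**, with their parameters $q=2$ and $\kappa=\sqrt n$. Suppose that the upper triangular entries are independent and centered, with $|\Theta_{ij}|\le1/2$, $\mathbb E\Theta_{ij}^2\le n^{-1/2}$ and $\sum_j\mathbb E\Theta_{ij}^2\le1$. For a universal $\lambda_0\ge2$, the spectral radius of $\mathcal B$ is below $\lambda_0$ with probability at least $1-Cn^{-2}$.
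* **Lemma 4.1 of [10].** Suppose $\lambda^2\ne\Theta_{ij}^2$ for all $i,j$, and define
$$\Theta(\lambda)_{ij}=\frac{\lambda\Theta_{ij}}{\lambda^2-\Theta_{ij}^2},\qquad\mathcal D(\lambda)=\operatorname{diag}\Big(1+\sum_j\frac{\Theta_{ij}^2}{\lambda^2-\Theta_{ij}^2}\Big).$$
Then $\lambda$ is an eigenvalue of $\mathcal B$ if and only if $\mathcal D(\lambda)-\Theta(\lambda)$ is singular.

We also use Bennett's inequality [22, Theorem 2.9]. For independent $X_i\le b$ with $\sum\mathbb EX_i^2\le v$, it implies
$$\mathbb P\Big(\sum(X_i-\mathbb EX_i)>x\Big)\le\exp\Big\{-\frac x{2b}\log\Big(1+\frac{bx}v\Big)\Big\}.$$
The same bound holds for each tail of a Poisson variable, with $b=1$ and $v$ its mean.

**Truncation.** Let $E=A-P$ and $x_0=32\sqrt\nu$. The function $y\mapsto y\log(1+\sqrt n/y)$ is increasing, so
$$\mathbb P(|E_{ij}|>x_0)\le2\exp\{-16\sqrt\nu\log(1+\sqrt{n/\nu})\}\le2n^{-8}.$$
Put $E'_{ij}=E_{ij}\mathbf 1\{|E_{ij}|\le x_0\}$. Then $E'=E$ with probability at least $1-2n^{-6}$, and Cauchy–Schwarz gives $\|\mathbb EE'\|_F\le\sqrt{2\nu}\,n^{-3}$. Let $\Theta$ be the symmetric dilation of $(E'-\mathbb EE')/(4x_0)$. It satisfies the hypotheses of the first result.

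**Light rows have small norm.** The variable $E_{ij}^2-A_{ij}$ has mean zero and variance $2P_{ij}^2$. Let $\chi_{ij}$ be this variable multiplied by $\mathbf 1\{|E_{ij}|\le x_0\}$. Then
$$\chi_{ij}\le x_0^2,\qquad\sum_j\mathbb E\chi_{ij}^2\le4\nu^2/\sqrt n,\qquad\sum_j|\mathbb E\chi_{ij}|\le2\nu .$$
Bennett's inequality with $x=16x_0^2$ gives $\sum_j\chi_{ij}\le C\nu$, except with probability $n^{-4}$. The same holds for columns.

When $E'=E$, this says that $\sum_jE_{ij}^2\le\sum_jA_{ij}+C\nu$. Hence, with probability at least $1-Cn^{-3}$, every light index $i$ has $\sum_j\Theta_{ij}^2\le C$.

**Restriction to light indices.** We localize the proof of Proposition 4.2 of [10]. On the event of the first result, $\mathcal D(\lambda)-\Theta(\lambda)$ is nonsingular for all $\lambda\ge\lambda_0$. It tends to $I$ as $\lambda\to\infty$, so it is positive definite at $\lambda_0$.

Restrict it to a set $\mathcal K$ of light indices. There $\mathcal D(\lambda_0)\preceq CI$. Also $|\lambda_0\Theta(\lambda_0)_{ij}-\Theta_{ij}|\le\Theta_{ij}^2$, so this difference has bounded absolute row sums on $\mathcal K$. Therefore $\Theta_{\mathcal K\mathcal K}\preceq CI$.

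The largest eigenvalue of a dilation is the norm of the dilated matrix. Multiplying by $4x_0$ and adding back $\mathbb EE'$ proves the lemma. ∎

## C Proof of Theorem 4.2

Consider a Poisson process with finite intensity measure $\lambda$, and let $I(f)$ be the centered integral of a bounded function $f$. Bernstein's inequality [23] states that
$$\mathbb P\Big(|I(f)|>\sqrt{2x\textstyle\int f^2d\lambda}+x\|f\|_\infty/3\Big)\le2e^{-x}. \tag{8}$$
We also need a standard Cramér-type estimate. Let $\bar\Phi$ be the standard normal tail function.

**Lemma 3.** Suppose $\int f^2d\lambda=1$ and $|f|\le g$. For $x\ge0$ with $g(1+x)^3$ sufficiently small,
$$\mathbb P(I(f)\ge x)=\bar\Phi(x)\{1+O(g(1+x)^3)\}.$$

*Proof.* Split a Poisson integral into $n$ independent, identically distributed pieces and let $n\to\infty$. The Berry–Esseen theorem bounds the Kolmogorov distance of the standardized integral from normality by $C\int|f|^3/(\int f^2)^{3/2}$.

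Now tilt the law by $e^{x\xi}$, where $\xi=I(f)$. The process becomes Poisson with intensity $e^{xf}\lambda$, and $\xi$ has mean $x+O(gx^2)$ and variance $1+O(gx)$. Under the tilted law, $\xi-x$ is thus within $O(g(1+x)^2)$ of $\mathcal N(0,1)$ in Kolmogorov distance. Also $\log\mathbb Ee^{x\xi}=x^2/2+O(gx^3)$.

The function $y\mapsto e^{-xy}\mathbf 1\{y\ge0\}$ has total variation at most $2$, so
$$\mathbb P(\xi\ge x)=e^{-x^2/2+O(gx^3)}\,\tilde{\mathbb E}\big[e^{-x(\xi-x)};\xi\ge x\big]=e^{O(gx^3)}\big\{\bar\Phi(x)+e^{-x^2/2}O(g(1+x)^2)\big\}.$$
Finally, $e^{-x^2/2}\le C(1+x)\bar\Phi(x)$. ∎

**Conditioning on the first stage.** By (6), (7) and Lemma 1,
$$\sigma_D(U^\top T_3)\ge d\sqrt\kappa/4-o_{\mathbb P}(d),\qquad\|T_3\|=O_{\mathbb P}(d).$$
Since $U^\top T_3=(U^\top\hat U)(\hat U^\top T_3)$, it follows that $\|(U^\top\hat U)^{-1}\|=O_{\mathbb P}(1)$.

A clipped row satisfies $\|U_u\|\le\sqrt{\mu/M}\,\|\hat U_u\|$. Hence $\|U^\top(\hat U-V)\|\le D\sqrt{\mu/M}\to0$. So $H$ is invertible with probability tending to one, and $\|H^{-1}\|=O_{\mathbb P}(1)$. When it is not invertible, set $Q=I$.

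Let $O$ be the orthogonal matrix minimizing $\|\hat U-UO\|_F$. Clipping projects each row onto a ball containing the corresponding row of $UO$. With Theorem 4.1(a), this gives
$$\|V-UO\|_F\le\|\hat U-UO\|_F=O_{\mathbb P}(\eta).$$

By tightness, it suffices to argue conditionally on $\mathbb Y^1,\mathbb Y^2,\mathbb Y^3$, uniformly over outcomes with
$$\sigma_D(A_0)\ge d\sqrt\kappa/4,\qquad\|H^{-1}\|\le C_1,\qquad\|\hat U-UO\|_F\le C_1\eta,$$
for an arbitrary fixed $C_1$. Constants may now depend on $C_1$.

For such outcomes, $H-O^\top$, $H^{-1}-O$, $G^{1/2}-I$ and $Q-O$ all have norm at most $C\eta$. Since $\|V\|\le1$, we also have $I\preceq G\preceq CI$. Consequently
$$\|W-V\|_F+\|F-UQ\|_F+\|\hat U-UQ\|_F\le C\eta,\qquad\max_u\|F_u\|^2\le CM/N. \tag{9}$$
Each column of $F$ has norm at least one, because $U^\top F$ is orthogonal.

**Accuracy of the calibration.** For $i=4,5$, Lemma 1 gives $V^\top T_i=HA_0+O_{\mathbb P}(\sqrt{\beta_N})$. By (6), $\sqrt{\beta_N}=o(d)$, so $\|(V^\top T_i)^{-1}\|=O_{\mathbb P}(1/d)$. As $(I-WV^\top)U=0$, we have the exact identity
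$$\Delta_i:=\hat W_i-W=(I-WV^\top)\,\Xi_i\,(V^\top T_i)^{-1}.$$
In particular, $\|\Delta_i\|_F=O_{\mathbb P}(\eta)$.

Since $V^\top W=I$, we have $V^\top\Delta_i=0$. Lemma 1 and (9) then give
$$W^\top\Delta_i=(W-V)^\top\Delta_i=O_{\mathbb P}(\eta\sqrt{\beta_N}/d).$$
Conditioning also on $\mathbb Y^4$ and applying Lemma 1 to $\Xi_5$ gives the same bound for $\Delta_4^\top\Delta_5$. The symmetrized sum of these terms is $\hat G-G$.

The matrix square root is Lipschitz on $\{A\succeq I/2\}$. So $\hat F=F\Gamma$, where $\Gamma=G^{-1/2}\hat G^{1/2}$ satisfies
$$\|\Gamma-I\|=O_{\mathbb P}\Big(\frac{\eta\sqrt{\beta_N}}d\Big),\qquad\|\Gamma-I\|\sqrt{\frac{\beta_N}{\alpha_N}}=O_{\mathbb P}(\gamma). \tag{10}$$
The second bound uses (6) and $\|\phi\|_\infty\ge1$.

**Linearization.** Put $\mathcal E(\phi)=F^\top(\mathbb Y'-\Lambda)(\phi)F$. By (1),
$$\hat{\mathbb S}(\phi)=\Gamma^\top\{\mathbb S^Q(\phi)+\mathcal E(\phi)\}\Gamma. \tag{11}$$
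The entry $\mathcal E_{pq}(\phi)$ equals $I(f)$ for the events of $\mathbb Y'$, with
$$f(u,v,t)=\frac{F_{up}F_{vq}\phi(t)}{1-3\varepsilon}.$$
Its variance $\sigma_{pq}^2$ lies in $[\alpha_N,C\beta_N]$, and $|f|\le C\gamma\sigma_{pq}$ by (9). Write $\xi_{pq}(\phi)=\mathcal E_{pq}(\phi)/\sigma_{pq}$.

**Studentization.** For later use, consider a family of at most $e^\ell$ functions $\phi$, where $\ell\ge1$. Let $\gamma$ denote its largest value over the family, and assume $\gamma^2\ell\to0$.

Let $\tilde\sigma_{pq}^2$ be the sum of $f^2$ over the events. Its mean is $\sigma_{pq}^2$. Applying (8) to $f$ and to $f^2$ gives, uniformly over the family,
$$\xi_{pq}=O_{\mathbb P}(\sqrt\ell),\qquad\tilde\sigma_{pq}/\sigma_{pq}=1+O_{\mathbb P}(\gamma\sqrt\ell).$$
Next, $\hat F_{up}\hat F_{vq}=\sum_{p',q'}\Gamma_{p'p}\Gamma_{q'q}F_{up'}F_{vq'}$. The triangle inequality for the Euclidean norm over events yields
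$$|\hat\sigma_{pq}-\tilde\sigma_{pq}|\le C\|\Gamma-I\|\max_{p',q'}\tilde\sigma_{p'q'}.$$
By (10), $\hat\sigma_{pq}/\sigma_{pq}=1+O_{\mathbb P}(\gamma\sqrt\ell)$ as well. Combining this with (10) and (11),
$$\frac{\hat{\mathbb S}_{pq}(\phi)-\mathbb S^Q_{pq}(\phi)}{\hat\sigma_{pq}(\phi)}=\xi_{pq}(\phi)+O_{\mathbb P}(\gamma\ell)+O_{\mathbb P}\Big(\eta\sqrt{\frac{\beta_N}{\alpha_N}}\Big)\frac{\|\mathbb S(\phi)\|}d, \tag{12}$$
where both $O_{\mathbb P}$ terms are uniform over the family.

For a single function, take $\ell=1$. Both remainders vanish by (3), and Lemma 3 applied to $\pm f/\sigma_{pq}$ proves (4).

**Comparison with the oracle.** By (10), (11) and $\|\mathbb S(\phi)\|\le Kd$,
$$\hat{\mathbb S}(\phi)=\mathbb S^Q(\phi)+\mathcal E(\phi)+O_{\mathbb P}(\eta\sqrt{\beta_N}).$$
By (9), replacing $F$ with $UQ$ changes each entry of $\mathcal E(\phi)$ by a centered variable of conditional variance at most $C\eta^2\beta_N$.

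Finally, $\mathbb Y-\mathbb Y'=\varepsilon\sum_{i\le3}(\mathbb Y^i-\mathbb Y')$. The entries of $U^\top(\mathbb Y-\mathbb Y')(\phi)U$ are therefore centered, with unconditional variance at most $C\varepsilon\beta_N$. Conjugation by $Q$ preserves norms, and (5) follows. ∎

## D Proof of Corollary 4.3

Condition on the first stage as in Appendix C. This fixes the set of true null hypotheses. Apply (12) with $\ell=J$. By assumption $\gamma J^{3/2}\to0$, and $\|\mathbb S(\psi_{jk})\|/d\le K2^{-j/2}$.

Define $x(t)$ by $2\bar\Phi(x(t))=t$, and let $n(t)$ count the true nulls with $|Z|\ge x(t)$. For $t\ge1/m$ we have $x(t)\le C\sqrt J$. Fix $\delta\in(0,1)$ and $r\ge1$.

**Levels with $2^j>J^2$.** By (12), there is a deterministic $s_N=o(J^{-1/2})$ such that, with probability tending to one, $|Z-\xi|\le s_N$ for all true nulls at these levels. Let $n_0(t)$ count those among them with $|\xi|\ge x(t)-s_N$. By Lemma 3, each such event has probability at most $(1+o(1))t$, uniformly over $t\in[1/m,1]$.

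For fixed $j,p,q$, these events are independent across $k$, since the wavelets have disjoint supports. Minkowski's inequality therefore gives, for large $N$,
$$\mathbb En_0(t)\le(1+\delta)mt,\qquad\operatorname{sd}\,n_0(t)\le D^2\sum_{j<J}\sqrt{2^{j+1}t}\le C\sqrt{mt}.$$
Apply Chebyshev's inequality at the distinct points $t_i=\min\{1,(1+\delta)^ir/m\}$, and use monotonicity between them. Except with probability $C/(\delta^3r)$, we obtain $n_0(t)\le(1+5\delta)mt$ for all $t\in[r/m,1]$.

**Levels with $2^j\le J^2$.** These contain $O(J^2)$ tests. By (8) and (12), their null scores are uniformly $O_{\mathbb P}(\sqrt{\log J})$. With probability tending to one, they contribute nothing to $n(t)$ for $t\le m^{-1/2}$. For larger $t$, they contribute at most $O(J^2)\le\delta mt$.

**Conclusion.** The Benjamini–Hochberg procedure rejects exactly the p-values at most $\alpha n_{\rm rej}/m$. Hence, except with probability $C/(\delta^3r)+o(1)$,
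$$n_{\rm false}\le(1+6\delta)\max\{\alpha n_{\rm rej},r\}.$$
As $r$ and $\delta$ are arbitrary, the first claim follows. The second follows because the false discovery proportion is at most one. ∎

## E Proof of Proposition 5.1

The vector $\hat u$ is the leading eigenvector of $\sum_b\mathbb Y(\phi^b)^\top\mathbb Y(\phi^b)$. This matrix is unchanged by an orthonormal change of basis, so we may take $\phi^1=r/\|r\|_2$ and $\phi^2=\psi$.

Put $u=\mathbf 1/\sqrt N$, $s=d\|r\|_2$ and $E_b=(\mathbb Y-\Lambda)(\phi^b)$. Then $\Lambda(\phi^1)=suu^\top$, and the other coefficients of $\Lambda$ vanish.

Apply Lemma 2 to the counts in each quarter, with $\nu=d=N^{3/4}$. All rows and columns are light with probability tending to one, so $\|E_b\|=O_{\mathbb P}(\sqrt d)$. The matrix above is therefore $yy^\top+O_{\mathbb P}(d)$ in norm, where $y=su+E_1^\top u$.

Since $u^\top E_bu=O_{\mathbb P}(\sqrt{\rho_N})$, we have $\|y\|=s(1+O_{\mathbb P}(1/d))$. The Davis–Kahan theorem gives, up to sign and in Euclidean norm,
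$$\hat u=u+E_1^\top u/s+O_{\mathbb P}(1/d).$$
By (8), $\|E_1^\top u\|_\infty=O_{\mathbb P}(\sqrt{\rho_N\log N})$. Thus $\|\hat u-u\|_\infty=o_{\mathbb P}(N^{-1/2})$, which is the first claim.

Since $\mathbb Y(\psi)=E_2$,
$$\hat u^\top\mathbb Y(\psi)\hat u=\frac{u^\top E_2E_1^\top u+u^\top E_1E_2u}{s}+o_{\mathbb P}(1).$$
The first term in the numerator is $\sum_v(E_2^\top u)_v(E_1^\top u)_v$. Its summands are independent, with mean $\rho_N\int\psi r^2/\|r\|_2$ and second moment $O(\rho_N^2)$. After division by $s$, it converges to
$$\frac{\int\psi r^2}{\int r^2}=\frac{1/2}{9/2}=\frac19 .$$

The second term is $N^{-1}\sum_{a,v,w}(E_1)_{av}(E_2)_{vw}$. The summands with $a=v=w$ contribute $O_{\mathbb P}(\rho_N)$. Every other summand is centered, has variance $O(\rho_N^2)$, and is correlated with at most one other such summand. This term is therefore $O_{\mathbb P}(\sqrt N\rho_N)=o_{\mathbb P}(s)$. ∎
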